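# TRAINING-SAFE TABULAR IMITATION FROM A SAFE BASELINE: THE $\sqrt{SA/k}$ RATE IN EVERY EPISODE, FOR ANY NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian Generative Adversarial Imitation Learning (LGAIL) imitates a possibly unsafe expert under a prescribed cost limit, but it can violate the limit during training. We achieve training safety in episodic tabular problems with $S$ states, $A$ actions, horizon $H$ and unknown transitions, given a baseline policy with safety margin $\zeta$. The discriminator class may be any bounded class, and any number of known constraints on expected bounded costs may be prescribed. With high probability, the randomized policy deployed in **every** episode $k$ satisfies all the constraints. Its imitation loss exceeds that of the best safe policy by at most
$$\widetilde{\mathcal O}\Big(\frac H\zeta\Big(H^2\sqrt{SA/k}+S^2AH^5/k\Big)\Big).$$
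The bound depends on neither the number of constraints nor the size of the discriminator class. A lower bound matches its leading term up to $\sqrt H$ and logarithms. Earlier rates scale as $S\sqrt{A/k}$, both for adversarial imitation without constraints and for safe exploration with one reward and one cost. The main idea is a penalty that steers the learner toward policies whose entire occupancy measure it can certify. Its total cost to any fixed competitor is controlled by a harmonic sum. Without a safe baseline, a preliminary phase finds one, provided a strictly safe policy exists, while staying almost as safe as a starting policy with a known violation bound.

## 1 INTRODUCTION

Safety requirements often become stricter after demonstrations have been collected. The LGAIL paper (Anonymous) formulates the resulting task: stay as close as possible to a single expert dataset while obeying a prescribed cost limit that the experts may have violated. It solves a Lagrangian version of GAIL (Ho & Ermon, 2016), and it leaves safety during training as an open problem.

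An agent that learns in a real system needs every policy it deploys to be safe, and it should not have to abandon the task in order to explore. A guarantee on the average of the iterates gives neither property. Violations can cancel across episodes, and two poor imitators can average to a good one.

Guarantees for individual episodes appear to be expensive. Against all bounded discriminators, the imitation loss is an $\ell_1$ distance between occupancy measures. A family of constraints, such as one limit for each possible forbidden zone, can be equally rich. The natural way to certify a policy is then to know its whole occupancy measure. Knowing this for all policies solves reward-free exploration, which takes order $S^2A/\epsilon^2$ episodes (Jin et al., 2020). Ordinary reinforcement learning (RL) takes order $SA/\epsilon^2$.

We show that the extra factor $S$ can be removed from the leading term. The learner only has to certify the policies it proposes, and it can choose them to be easy to certify. Our contributions, all for episodic tabular problems, are as follows.

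- We give a **self-certifying learner** for any convex Lipschitz function of the occupancy measure. Each policy comes with a valid $\ell_1$ confidence ball for its occupancy measure. The resulting upper bounds on the loss have regret $\widetilde{\mathcal O}(H^2\sqrt{SAT}+S^2AH^5)$ over $T$ rounds (Theorem 2).
- Given a strictly safe baseline, we obtain safety and near-optimal imitation **in every training episode**, under any number of expected-cost constraints (Theorem 1). Proposition 1 treats the case without such a baseline.
- We prove that the leading term has the optimal dependence on $S$, $A$, $k$ and $\zeta$, up to logarithms (Theorem 3). A factor $\sqrt H$ remains between the bounds.

## 2 RELATED WORK

**Safe Reinforcement Learning.** T. Liu et al. (2021), Bura et al. (2022) and Yu et al. (2024) keep every episode safe, given a strictly safe baseline. For one reward and one cost, the last work has regret $\widetilde{\mathcal O}(H^{5/2}S\sqrt{AK}/\zeta)$ over $K$ episodes. Our leading term is $\widetilde{\mathcal O}(H^3\sqrt{SAK}/\zeta)$, which is smaller even in this special case when $S>H$. C. Liu et al. (2026) obtain near-optimal sample complexity for a linear objective, with guarantees on the returned policy. Randomizing between an exploratory policy and the baseline is an established device (Stradi et al., 2025; Zuo & Stradi, 2026).

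**Adversarial Imitation and Convex Objectives.** Shani et al. (2022) obtain an interaction term $\widetilde{\mathcal O}(H^2S\sqrt{A/K})$ in the imitation loss of the averaged policy. Xu et al. (2023) use $\widetilde{\mathcal O}(H^3S^2A/\epsilon^2)$ episodes of reward-free exploration. Neither has constraints. Brantley et al. (2020), Zahavy et al. (2021) and Miryoosefi & Jin (2022) treat convex objectives or constraints without keeping each episode safe. The last work has leading term $\mathrm{poly}(H)\min\{m,S\}SA/\epsilon^2$ for $m$-dimensional returns, which is quadratic in $S$ for full occupancy measures.

**Adversarial MDPs and Borrowed Tools.** Regret of order $\mathrm{poly}(H)\sqrt{SAT}$ for changing linear losses was obtained by Tiapkin et al. (2025), and more recently by Li & Tsuchiya (2026) and M. Zhang (2026). Our Lemma 4 is of this kind, and we claim no novelty for its rate. We prove it because we need high probability and losses that depend on the learner's data. It combines known-state truncation (Brafman & Tennenholtz, 2002), doubly robust estimation (Dudík et al., 2011), implicit exploration (Neu, 2015) and policy-optimization bonuses (Luo et al., 2021).

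Certificates for a scalar return are due to Dann et al. (2019), and uniform last-iterate guarantees to J. Liu et al. (2024). Penalizing estimation variance is standard in offline learning (Swaminathan & Joachims, 2015). A union bound over visit counts appears in Z. Zhang et al. (2024). Our new step is to show that a linearized variance penalty gives certificates for whole occupancy measures at the $\sqrt{SAT}$ rate.

## 3 PRELIMINARIES

**Constrained Markov Decision Process (CMDP).** We use the episodic version of the CMDP (Altman, 1999), with a fixed initial state $s_1$. Let $\mathcal I$ be the set of the $SAH$ triples $i=(h,s,a)$. The next-state distribution $P_i$ is unknown. At step $H$ it is a point mass, and all value functions vanish at step $H+1$.

The occupancy measure of a policy is $\nu^\pi_i=\Pr^\pi(s_h=s,a_h=a)$, so $\|\nu^\pi\|_1=H$. A *mixture* draws one of several policies at the start of an episode. Its occupancy measure is the corresponding convex combination. Every occupancy measure is also that of a Markov policy.

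A prescribed safety specification is a compact family of costs $c\in[-1,1]^{\mathcal I}$ with limits $d$. Put
$$G(\nu)=\max_{(c,d)}\ \langle c,\nu\rangle-d .$$
A policy is **safe** if $G(\nu^\pi)\le0$. The constraint $J_C(\pi)\le d_0$ of LGAIL corresponds to a single pair $(c,d_0)$.

**Generative Adversarial Imitation Learning (GAIL).** Let $\hat\nu^E$ be the empirical occupancy measure of the expert dataset. For discriminators $r_\alpha\in[-1,1]^{\mathcal I}$ and a regularizer $\psi$, the imitation loss is
$$g(\nu)=\max_\alpha\ \langle r_\alpha,\hat\nu^E-\nu\rangle-\psi(\alpha).$$
We do not assume concavity in $\alpha$. The dataset is treated as fixed, except in Remark 1.

## 4 TRAINING-SAFE IMITATION LEARNING

We state the task in Subsection 4.1, the algorithm in Subsection 4.2 and the guarantees in Subsection 4.3.

### 4.1 Problem Formulation

**Assumption 1.** *The functions $g,G:\mathbb R^{\mathcal I}\to\mathbb R$ are convex and $1$-Lipschitz in $\ell_1$. The learner can compute their values and subgradients.*

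The functions of Section 3 are convex and $1$-Lipschitz. Their subgradients are given by a best discriminator and a most violated constraint. An unknown indicator cost that is only signalled by the environment, as in LGAIL, is also covered. One appends the signal to the next state, which doubles $S$ and adds one step.

**Assumption 2.** *The learner is given a policy $\pi_b$ and a number $\zeta\in(0,H]$ with $G(\nu^{\pi_b})\le-\zeta$.*

The baseline may be a very poor imitator, and the experts may all be unsafe. Let $g^*=\min\{g(\nu^\pi):G(\nu^\pi)\le0\}$. Let $\nu^{(k)}$ be the occupancy measure of the mixture deployed in episode $k$, given the earlier episodes.

**The task of interest:** For all $k$ simultaneously, ensure $G(\nu^{(k)})\le0$ and make $g(\nu^{(k)})-g^*$ small.

As in LGAIL, safety concerns expected costs. The expectation includes the mixture's initial draw. We make no claim about individual trajectories or individual components of the mixture.

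### 4.2 Self-Certifying Generative Adversarial Imitation Learning

The method has two parts. A learner proposes policies and certifies their occupancy measures. A deployment rule decides how much weight each proposal can receive.

#### 4.2.1 The learner

The learner runs for $T$ rounds on a convex function $\Phi$ that is $1$-Lipschitz in $\ell_1$. For $\delta\in(0,1)$, set
$$\iota=\iota_T=\log\frac{32SAHT^2}{\delta},\qquad \kappa=2S\iota,\qquad n_0=48^2H^3\kappa,\qquad B=12SAH^3\iota,$$
$$\omega=\sqrt{BH\iota/T},\qquad \gamma=H\sqrt{\iota/(SAT)},\qquad \eta=\gamma/(144H^2).$$
Constants are not optimized.

In round $t$, let $n_i$ be the number of visits to $i$ in earlier rounds, and let $\hat P_i$ be the empirical next-state distribution. Call $i$ **known** if $n_i\ge n_0$. A **stopped trajectory** ends at its first unknown triple, if there is one, and includes that triple. We omit the index $t$ within a round.

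---

**Algorithm 1** Self-certifying learner. Start from the uniform policy $\pi_1$. For $t=1,\dots,T$:

**1. Model.** Let $\hat\nu$ be the occupancy measure of the stopped trajectory of $\pi_t$ under $\hat P$. Put
$$\hat z=\sum_{i\text{ unknown}}\hat\nu_i,\qquad \varphi=\sum_{i\text{ known}}\hat\nu_i\,\kappa/n_i .$$
Let $\varphi_i$ be the expected sum of $\kappa/n_j$ over the known triples $j$ of this stopped process when it is started at $i$, including $i$ itself. Set $D_1(\cdot)=0$, $D_{(h,s,a)}=D_h(s)\pi_{t,h}(a|s)$, and
$$D_{h+1}(s')=\sum_{i\text{ known, at step }h}\Big[\Big(1+\frac1H\Big)D_i\hat P_i(s')+\frac{4H\kappa(\hat\nu_i+D_i)}{Sn_i}\Big].\tag{1}$$

**2. Penalty and certificate.** Set
$$p_i=\min\Big\{1,\frac{B\hat\nu_i}{\omega n_i}\Big\}\ \text{ if $i$ is known and }\hat\nu_i\ge4D_i,\qquad p_i=0\ \text{ otherwise},\tag{2}$$
$$e=\omega+\langle\hat\nu,p\rangle+122H^2\varphi+2H\hat z .\tag{3}$$

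**3. Discriminator step.** Choose $y\in\partial\Phi(\hat\nu)$ and put $\ell=(1+y+8p)/10\in[0,1]^{\mathcal I}$.

**4. Critic.** For $i=(h,s,a)$, put
$$\gamma_i=\gamma+50H(D_i+\hat\nu_i\varphi_i),\qquad b_i=\frac{\gamma_i}{\hat\nu_i+\gamma_i},\qquad \beta_i=b_i+\sum_{a'}\pi_{t,h}(a'|s)\,b_{(h,s,a')} .$$
Let $\ell'=\ell+2-\beta\in[0,3]^{\mathcal I}$. Set $\hat Q_i=0$ for unknown $i$, and $\hat Q_i=\ell'_i+\hat P_i\hat V_{h+1}$ for known $i$. Here $\hat V$ is the average of $\hat Q$ under $\pi_t$.

**5. Policy step.** Announce $(\pi_t,\hat\nu,e)$ and receive one full trajectory of $\pi_t$. If its stopped version contains $i$, let $Z_i$ be the sum of $\ell'$ over the known triples of the stopped version from $i$ onward, and put
$$Y_i=(Z_i-\hat Q_i)/(\hat\nu_i+\gamma_i).$$
Otherwise put $Y_i=0$. Update the counts using the full trajectory, and set
$$\pi_{t+1,h}(a|s)\propto\pi_{t,h}(a|s)\exp\big(-\eta(\hat Q_i+Y_i)\big).$$

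---

A round takes $\mathcal O(S^2AH)$ arithmetic operations and one subgradient of $\Phi$.

#### 4.2.2 The deployment rule

With $x_+=\max\{x,0\}$, define
$$\Lambda=\frac{4H}\zeta,\qquad \Phi=\frac{g+\Lambda G_+}{1+\Lambda},$$
$$R_T=10^7\big(H^2\iota_T\sqrt{SAT}+S^2AH^5\iota_T^2\big),\qquad \rho_T=(1+\Lambda)R_T/T .$$
Step 3 thus uses a Lagrange multiplier that equals $\Lambda$ when the estimated occupancy measure is unsafe, and $0$ otherwise.

---

**Algorithm 2** Self-Certifying GAIL. Start with the incumbent $\pi^{\rm inc}=\pi_b$ and $U^{\rm inc}=+\infty$. In epochs $T=1,2,4,\dots$, run a fresh copy of Algorithm 1. When it announces $(\pi_t,\hat\nu_t,e_t)$:

**1.** Compute
$$\bar c_t=G(\hat\nu_t)_++e_t,\qquad x_t=\bar c_t/\zeta,\qquad U_t=g(\hat\nu_t)+e_t+\Lambda\bar c_t,$$
$$q_t=\big(1+x_t+(U_t-U^{\rm inc})_+/\rho_T\big)^{-1}.$$

**2.** Deploy the mixture with weight $q_t$ on $\pi_t$, weight $q_tx_t$ on $\pi_b$, and the remaining weight on $\pi^{\rm inc}$.

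**3.** Repeat this deployment until an episode draws $\pi_t$. Pass only that trajectory to Algorithm 1.

At the end of the epoch, take a round $t$ with the smallest $U_t$. Set $U^{\rm inc}=U_t$, and let $\pi^{\rm inc}$ be the mixture of $\pi_t$ and $\pi_b$ in the ratio $1:x_t$.

---

### 4.3 Theoretical Analyses

The episode index $k$ counts all episodes, including those whose data are discarded.

**Theorem 1 (Safety and convergence in every episode).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $k\ge1$,*
$$G(\nu^{(k)})\le0\qquad\text{and}\qquad g(\nu^{(k)})-g^*\le C\,\frac H\zeta\left(H^2\iota_k^3\sqrt{\frac{SA}k}+\frac{S^2AH^5\iota_k^4}k\right),$$
*where $C$ is a universal constant.*

Summing over $K$ episodes gives regret $\widetilde{\mathcal O}\big((H^3\sqrt{SAK}+S^2AH^6)/\zeta\big)$, with no cancellation between episodes. Unconstrained imitation is the case $G\equiv-H$ and $\zeta=H$. There, every policy after episode $\widetilde{\mathcal O}(SAH^4/\epsilon^2+S^2AH^5/\epsilon)$ is $\epsilon$-optimal.

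Theorem 1 rests on the following result, which needs no baseline.

**Theorem 2 (Self-certification).** *Let $\Phi:\mathbb R^{\mathcal I}\to\mathbb R$ be convex and $1$-Lipschitz in $\ell_1$, and fix an occupancy measure $u$. With probability at least $1-6\delta/(32T)$, Algorithm 1 satisfies*
$$\|\hat\nu_t-\nu^{\pi_t}\|_1\le e_t\ \text{ for all }t\le T,\qquad\sum_{t=1}^T\big[\Phi(\hat\nu_t)+e_t-\Phi(u)\big]\le R_T .$$

The proofs are in Appendix A. Here is the idea, with $H$ and logarithms suppressed.

Suppose about $SA$ choices each lead to an unknown distribution on about $S$ states. A learner that cycles through them knows each distribution only to $\ell_1$ accuracy $S\sqrt{A/T}$. It knows their uniform mixture to accuracy $\sqrt{S/T}$. The size of the certificates therefore depends on which policies are proposed.

In general, the error is at most
$$\sqrt{B\sum\nolimits_i\hat\nu_i^2/n_i}\ \le\ \omega+\frac B\omega\sum\nolimits_i\hat\nu_i^2/n_i,\qquad B\approx SA .$$
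We charge the last term to the learner through the *linear* loss $p_i\approx B\hat\nu_i/(\omega n_i)$. A fixed competitor $u$ is then charged
$$\frac B\omega\sum_iu_i\sum_t\frac{\hat\nu_{t,i}}{n_{t,i}} .$$
The inner sum is harmonic, because $n_{t,i}$ grows at a rate of about $\hat\nu_{t,i}$. The competitor pays about $B/\omega$ in total, even if its own occupancy measure is never estimated well. A no-regret learner cannot do much worse. Balancing $\omega T$ against $B/\omega$ gives $\sqrt{SAT}$.

**Theorem 3 (Lower bound).** *Let $S\ge5$, $A\ge2$, $H\ge3$, $0<\zeta\le H/8$ and $K\ge SAH^3/\zeta^2$. There is a family of MDPs, with common affine $g,G$ and a common baseline satisfying Assumptions 1 and 2, for which the following holds. Suppose an algorithm learns about the transitions only through its episodes, and on every member each of its first $K$ episodes is safe with probability at least $7/8$. Then, on a uniformly random member,*
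$$\mathbf E\big[g(\nu^{(k)})-g^*\big]\ge c_0\,\frac H\zeta\sqrt{\frac{SAH^3}K}\qquad\text{for every }k\le K,$$
*where $c_0>0$ is universal.*

If the only available policy is a clone of an unsafe expert, the first episode cannot in general be made safe. One can still stay almost as safe as that policy until a baseline has been found.

**Proposition 1 (No safe baseline).** *Let $G$ satisfy Assumption 1, and suppose $\min_\pi G(\nu^\pi)\le-\zeta$ for a known $\zeta\in(0,H]$. Suppose we are given a policy $\pi_0$, a number $G_0\ge G(\nu^{\pi_0})$ and a tolerance $\sigma\in(0,\zeta]$. There is a procedure that, with probability at least $1-\delta$, keeps $G(\nu^{(k)})\le G_0+\sigma$ in every episode and returns a policy with $G\le-\zeta/2$ within*
$$\widetilde{\mathcal O}\big(SAH^4/(\sigma\zeta)+S^2AH^5/\sigma\big)$$
*episodes.*

Theorem 1 then applies to all later episodes, with margin $\zeta/2$.

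**Remark 1 (Expert data).** Suppose the $N$ demonstrations are independent, possibly from different experts, and their average occupancy measure is $\nu^E$. Then $\mathbf E\|\hat\nu^E-\nu^E\|_1\le\sum_i\sqrt{\nu_i^E/N}\le H\sqrt{SA/N}$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\hat\nu^E-\nu^E\|_1\le H\sqrt{SA/N}+H\sqrt{2\log(1/\delta)/N}.$$
Replacing $\hat\nu^E$ by $\nu^E$ changes $g$ uniformly by at most this amount. So Theorem 1 holds for the population loss after twice this amount is added. Safety is unaffected.

## 5 CONCLUSION

In episodic tabular problems with a strictly safe baseline, an imitator can satisfy any number of prescribed expected-cost constraints throughout training. Every deployed policy can also be near-optimal, with the same leading dependence on $S$, $A$ and $k$ as in ordinary RL. This is possible because the learner can be steered toward policies that it can certify. Closing the factor $\sqrt H$, removing $S^2$ from the lower-order term, and allowing function approximation remain open.

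## REFERENCES

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Anonymous. Prescribed safety performance imitation learning from a single expert dataset. Manuscript under double-blind review.

R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

K. Brantley, M. Dudík, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins, and W. Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. arXiv:2006.05051, 2020.

A. Bura, A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai, and J.-F. Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*, 2022.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

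M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.

J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

C. Liu, Y. Li, and L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.

J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, and C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.

H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.

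S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. *ICML*, 2022.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

L. Shani, T. Zahavy, and S. Mannor. Online apprenticeship learning. *AAAI*, 2022.

F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. *ICML*, 2025.

A. Swaminathan and T. Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. *ICML*, 2015.

D. Tiapkin, E. Chzhen, and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. *AISTATS*, 2025.

T. Xu, Z. Li, Y. Yu, and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. *UAI*, 2023.

K. Yu, D. Lee, W. Overman, and D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158, 2024.

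T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. arXiv:2106.00661, 2021.

M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## A PROOFS OF THE THEOREMS

### A.1 Basic Concepts

Subsections A.1–A.5 concern one run of Algorithm 1. Write $\mathbf E_t$ for expectation given the rounds before $t$. All quantities in Steps 1–4 are determined by those rounds. Under the true transitions, define:

- $\nu_t=\nu^{\pi_t}$, the occupancy measure of the full trajectory;
- $\mu_t$, the occupancy measure of the stopped trajectory;
- $z_t$, the probability of reaching an unknown triple.

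Then $\mu_t\le\nu_t$ coordinatewise, and $\|\nu_t-\mu_t\|_1\le Hz_t$. We write $\varphi^{(t)}$ for the value of $\varphi$ in round $t$.

We realize the transitions by drawing $T$ independent samples from each $P_i$ in advance. The $m$-th visit to $i$ uses the $m$-th sample. Let $\hat P_i^n$ be the empirical distribution of the first $n$ samples.

**Lemma 1.** *With probability at least $1-5\delta/(32T)$, the following all hold.*

*(a) $\mathrm{KL}(\hat P_i^n\|P_i)\le\kappa/n$ for all $i$ and $1\le n\le T$.*

*(b) $\big(\sqrt{\hat P_i^n(s')}-\sqrt{P_i(s')}\big)^2\le\kappa/(Sn)$ for all $i$, $s'$ and $1\le n\le T$.*

*(c) For every step $h$, all counts $n_i\in\{0,\dots,T\}$ and all $V\in[-1,1]^S$,*
$$\sum_{i\text{ at step }h,\ n_i\ge1}n_i\big((\hat P_i^{n_i}-P_i)V\big)^2\le12SA\iota .$$

*(d) $\sum_t\nu_{t,i}/\max\{1,n_{t,i}\}\le4\iota$ for all $i$.*

*(e) $\sum_tz_t\le10^4S^2AH^4\iota$.*

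*Proof.* We show that each item fails with probability at most $SAHTe^{-\iota}=\delta/(32T)$.

(a) The method of types gives $\Pr(\mathrm{KL}(\hat P_i^n\|P_i)>x/n)\le(n+1)^Se^{-x}$ (Cover & Thomas, 2006, Theorem 11.2.1). At $x=\kappa$ this is at most $e^{-\iota}$. Take a union bound over $i$ and $n$.

(b) The left side is at most the binary relative entropy of $\hat P_i^n(s')$ with respect to $P_i(s')$. By the Chernoff bound, this exceeds $2\iota/n$ with probability at most $2e^{-2\iota}\le e^{-\iota}/S$. Take a union bound.

(c) The sum is convex in $V$, so it suffices to consider $V\in\{-1,1\}^S$. For fixed $V$ and fixed counts, the variables $X_i=\sqrt{n_i}(\hat P_i^{n_i}-P_i)V$ are independent and $1$-sub-Gaussian. Hence $\mathbf Ee^{X_i^2/4}\le\sqrt2$. For each $h$, Markov's inequality and a union bound give failure probability at most
$$2^S(T+1)^{SA}\,2^{SA/2}e^{-3SA\iota}\le e^{-\iota}.$$

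(d) and (e). For adapted $X_t\in[0,1]$ we have $\mathbf E_te^{-X_t}\le e^{-\mathbf E_tX_t/2}$. So $\sum_t\mathbf E_tX_t\le2\sum_tX_t+2\iota$, except with probability $e^{-\iota}$.

For (d), take $X_t=\mathbf 1\{\text{round $t$ visits }i\}/\max\{1,n_{t,i}\}$. Its sum is at most $2+\log T\le\iota$. For (e), take the indicator that round $t$ reaches an unknown triple. Its sum is at most $SAH(n_0+1)$. □

Lemmas 2–4 are stated on the event of Lemma 1.

### A.2 Accuracy of the Model

**Lemma 2.** *In every round,*
$$(\sqrt{\hat z}-\sqrt z)^2\le\varphi,\qquad(\sqrt{\hat\nu_i}-\sqrt{\mu_i})^2\le D_i,\qquad\sum_iD_i\le30H^2\varphi,\qquad\sum_i\hat\nu_i\varphi_i\le H\varphi .$$
*Moreover, $\sum_t\varphi^{(t)}\le32S^2AH\iota^2$.*

*Proof.* Let $\hat{\mathbb P}$ and $\mathbb P$ be the laws of the stopped trajectory under $\hat P$ and $P$. By the chain rule and Lemma 1(a),
$$\sum_\tau\Big(\sqrt{\hat{\mathbb P}(\tau)}-\sqrt{\mathbb P(\tau)}\Big)^2\le\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le\varphi .\tag{4}$$
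For nonnegative numbers, the triangle inequality in $\ell_2$ gives
$$\Big(\sqrt{\textstyle\sum_ja_j}-\sqrt{\textstyle\sum_ja'_j}\Big)^2\le\sum_j\big(\sqrt{a_j}-\sqrt{a'_j}\big)^2 .\tag{5}$$
These two inequalities prove the first claim.

The second claim follows by induction on the step, and it is trivial at step 1. The mass reaching $s'$ at step $h+1$ is $\sum_i\hat\nu_i\hat P_i(s')$ in the model and $\sum_i\mu_iP_i(s')$ in reality. Both sums run over known $i$ at step $h$. Write
$$\sqrt{\hat\nu_i\hat P_i(s')}-\sqrt{\mu_iP_i(s')}=(\sqrt{\hat\nu_i}-\sqrt{\mu_i})\sqrt{\hat P_i(s')}+\sqrt{\mu_i}\Big(\sqrt{\hat P_i(s')}-\sqrt{P_i(s')}\Big).$$
By the induction hypothesis and Lemma 1(b), the square of this is at most
$$(1+1/H)D_i\hat P_i(s')+(1+H)\mu_i\kappa/(Sn_i).$$
The hypothesis also gives $\mu_i\le2(\hat\nu_i+D_i)$. So the square is at most the summand in (1). Apply (5), then multiply by the action probability.

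For the third claim, let $|D_h|=\sum_sD_h(s)$. Summing (1) and using $4H\kappa/n_0\le1/H$ gives
$$|D_{h+1}|\le(1+2/H)|D_h|+4H\sum_{i\text{ known, at step }h}\hat\nu_i\kappa/n_i .$$
Hence $|D_h|\le4\exp(2)H\varphi\le30H\varphi$ for each $h$.

For the fourth claim, the sum of $\hat\nu_i\varphi_i$ over one step is the part of $\varphi$ accumulated from that step onward. It is therefore at most $\varphi$.

Finally, let $f(\tau)$ be the sum of $\kappa/n_i$ over the known triples of $\tau$. Then $0\le f\le H\kappa/n_0\le1/4$, and $\varphi$ is the mean of $f$ under $\hat{\mathbb P}$. Since $\hat{\mathbb P}\le2\mathbb P+2(\sqrt{\hat{\mathbb P}}-\sqrt{\mathbb P})^2$, inequality (4) gives $\varphi\le2\mathbf E_{\mathbb P}f+\varphi/2$. Thus
$$\varphi\le4\kappa\sum_i\nu_i/\max\{1,n_i\}.$$
Sum over the rounds and use Lemma 1(d). □

### A.3 The Certificate and Its Price

**Lemma 3.** *In every round, $\|\hat\nu-\nu\|_1\le e$ and $\langle\hat\nu,p\rangle\le4\langle\nu,p\rangle$. For every occupancy measure $u$,*
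$$\sum_t\langle u,p_t\rangle\le16\,\omega T .$$

*Proof.* Fix $r\in[-1,1]^{\mathcal I}$. Let $V$ be the value function of $\pi_t$ for the sum of $r$ along the stopped trajectory, under the true transitions. Then $|V|\le H$. Telescoping $V$ along the model's trajectory gives
$$\langle r,\hat\nu-\mu\rangle=\sum_{i=(h,s,a)\text{ known}}\hat\nu_i\xi_i,\qquad\xi_i=(\hat P_i-P_i)V_{h+1}.$$
Pinsker's inequality and Lemma 1(a) give $|\xi_i|\le H\sqrt{2\kappa/n_0}\le1$. Lemma 1(c) gives $\sum_in_i\xi_i^2\le B$. That bound is uniform over $V$ and the counts, so their dependence on the data causes no difficulty.

Split the known triples into three classes.

- Those with $\hat\nu_i<4D_i$ contribute at most $120H^2\varphi$ in total, by Lemma 2.
- Each triple with $p_i=1$ contributes at most $\hat\nu_ip_i$.
- On the remaining class $\mathcal J$ we have $p_i=B\hat\nu_i/(\omega n_i)$. By Cauchy–Schwarz, this class contributes at most
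$$\sqrt{B\sum_{i\in\mathcal J}\hat\nu_i^2/n_i}=\sqrt{\omega\sum_{i\in\mathcal J}\hat\nu_ip_i}\le\omega+\sum_{i\in\mathcal J}\hat\nu_ip_i .$$

Maximizing over $r$ gives $\|\hat\nu-\mu\|_1\le\omega+\langle\hat\nu,p\rangle+120H^2\varphi$. Also $\|\mu-\nu\|_1\le Hz\le2H(\hat z+\varphi)$ by Lemma 2. Adding these bounds proves the first claim.

If $p_i>0$, then $\sqrt{\mu_i}\ge\sqrt{\hat\nu_i}-\sqrt{D_i}\ge\sqrt{\hat\nu_i}/2$, so $\hat\nu_i\le4\nu_i$. This proves the second claim. Together with Lemma 1(d), it also gives
$$\sum_tp_{t,i}\le\frac{4B}\omega\sum_t\frac{\nu_{t,i}}{\max\{1,n_{t,i}\}}\le\frac{16B\iota}\omega .$$
The last claim follows from $\|u\|_1=H$ and $BH\iota/\omega=\omega T$. □

### A.4 Regret of the Policy Step

**Lemma 4.** *Fix an occupancy measure $u$. Outside a further event of probability at most $\delta/(32T)$,*
$$\sum_t\langle\ell_t,\nu_t-u\rangle\le293H^2\sqrt{SAT\iota}+6200H^3\sum_t\varphi^{(t)}+3H\sum_tz_t .$$

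*Proof.* Define $Q$ and $V$ in the same way as $\hat Q$ and $\hat V$, with $P$ in place of $\hat P$. The quantities $Q_i$, $\hat Q_i$ and $Z_i$ lie in $[0,3H]$. Let $u_h(s)=\sum_au_{(h,s,a)}$ and $v_{(h,s,a)}=u_h(s)\pi_{t,h}(a|s)$. At each step, $u$ and $v$ are probability vectors. The definition of $\beta$ gives
$$\langle u,\beta\rangle=\langle u+v,b\rangle,\qquad\langle\mu,\beta\rangle=2\langle\mu,b\rangle .\tag{6}$$

**Step 1: bias and variance.** Apply the chain rule and Pinsker's inequality to the stopped process started at $i$. Since $\varphi_i\le H\kappa/n_0$,
$$|\hat Q_i-Q_i|\le3H\sqrt{\varphi_i}\le1/16 .$$
Lemma 2 gives $|\hat\nu_i-\mu_i|\le2\sqrt{D_i\hat\nu_i}+D_i$. Therefore
$$|\hat\nu_i-\mu_i|\,|\hat Q_i-Q_i|\le6H\sqrt{D_i\hat\nu_i\varphi_i}+\frac{D_i}{16}\le3H(D_i+\hat\nu_i\varphi_i)+\frac{D_i}{16}\le\frac{\gamma_i}{16}.$$
By the Markov property, $\mathbf E_tY_i=\mu_i(Q_i-\hat Q_i)/(\hat\nu_i+\gamma_i)$. Hence
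$$|\hat Q_i+\mathbf E_tY_i-Q_i|=\frac{|\hat Q_i-Q_i|\,|\hat\nu_i+\gamma_i-\mu_i|}{\hat\nu_i+\gamma_i}\le\frac{b_i}8 .\tag{7}$$
Lemma 2 also gives $\mu_i\le2(\hat\nu_i+\gamma_i)$. It follows that
$$\mathbf E_tY_i^2\le\frac{18H^2}{\hat\nu_i+\gamma_i}\le\frac{18H^2b_i}\gamma=\frac{b_i}{8\eta},\qquad\mu_ib_i\le2\gamma_i .\tag{8}$$

**Step 2: exponential weights.** We always have $\eta|Y_i|\le3H\eta/\gamma\le1/48$, so $\eta(\hat Q_i+Y_i)\ge-1$. For losses $L_t$ with $\eta L_t\ge-1$, the standard exponential-weights inequality bounds the regret at a state by
$$\eta^{-1}\log A+\eta\sum_t\sum_a\pi_t(a)L_t(a)^2 .$$
Apply this at each $(h,s)$ against the Markov policy of $u$. Multiply by $u_h(s)$ and sum. Using $(\hat Q_i+Y_i)^2\le18H^2+2Y_i^2$ gives
$$\sum_t\langle v_t-u,\hat Q_t\rangle\le\frac{H\iota}\eta+18\eta H^3T+\sum_{t,h}W_{t,h},\tag{9}$$
where
$$W_{t,h}=\sum_{i\text{ at step }h}\big[(u_i-v_{t,i})Y_{t,i}+2\eta v_{t,i}Y_{t,i}^2\big].$$

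At most one $Y_i$ is nonzero at each step, and its term has absolute value at most $\max\{u_i,2v_i\}|Y_i|$. So, whether or not the event of Lemma 1 holds,
$$\eta|W_{t,h}|\le1,\qquad W_{t,h}^2\le4\sum_{i\text{ at step }h}(u_i+v_{t,i})Y_{t,i}^2 .$$
Consequently $\mathbf E_t\exp(\eta W_{t,h})\le\exp(\eta\mathbf E_tW_{t,h}+\eta^2\mathbf E_tW_{t,h}^2)$. Except with probability $H\exp(-\iota)\le\delta/(32T)$, every $h$ then satisfies
$$\sum_tW_{t,h}\le\sum_t\big(\mathbf E_tW_{t,h}+\eta\mathbf E_tW_{t,h}^2\big)+\iota/\eta .$$

Substitute this into (9). By (8), the second-moment terms of a round total at most $6\eta\langle u+v,\mathbf E_tY^2\rangle\le\frac34\langle u+v,b\rangle$. By (7), replacing $\hat Q+\mathbf E_tY$ by $Q$ costs at most $\frac18\langle u+v,b\rangle$. With (6), we obtain
$$\sum_t\langle v_t-u,Q_t\rangle\le\frac{2H\iota}\eta+18\eta H^3T+\sum_t\langle u,\beta_t\rangle .\tag{10}$$

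**Step 3: performance difference.** Every triple satisfies $Q_i-P_iV_{h+1}\le\ell'_i$. For a known triple this is an equality, and for an unknown one the left side is nonpositive. Telescoping $V$ along the policy of $u$ gives
$$V_1(s_1)\le\langle v-u,Q\rangle+\langle u,\ell'\rangle=\langle v-u,Q\rangle+\langle u,\ell\rangle+2H-\langle u,\beta\rangle .$$
On the other hand,
$$V_1(s_1)=\sum_{i\text{ known}}\mu_i\ell'_i\ge\langle\nu,\ell\rangle+2H-3Hz-\langle\mu,\beta\rangle .$$
By (6), (8) and Lemma 2,
$$\langle\mu,\beta\rangle\le4\sum_i\gamma_i\le4SAH\gamma+6200H^3\varphi .$$
Combine the last three displays, sum over $t$ and apply (10). The terms $\langle u,\beta_t\rangle$ cancel. The lemma follows because
$$2H\iota/\eta+18\eta H^3T+4SAH\gamma T\le293H^2\sqrt{SAT\iota}.\qquad\square$$

### A.5 Proof of Theorem 2

Work on the events of Lemmas 1 and 4. The certificates are valid by Lemma 3. Convexity and $\|y\|_\infty\le1$ give
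$$\Phi(\hat\nu)+e-\Phi(u)\le\langle y,\hat\nu-u\rangle+e\le\langle y,\nu-u\rangle+2e .$$
By (3) and Lemma 3,
$$2e\le2\omega+8\langle p,\nu\rangle+244H^2\varphi+4H\hat z .$$
The measures $\nu$ and $u$ have equal total mass, so $\langle y+8p,\nu-u\rangle=10\langle\ell,\nu-u\rangle$. Hence
$$\Phi(\hat\nu)+e-\Phi(u)\le10\langle\ell,\nu-u\rangle+8\langle p,u\rangle+2\omega+244H^2\varphi+4H\hat z .$$
Sum over $t$, and use Lemmas 3 and 4 together with $\hat z\le2z+2\varphi$. The sum is at most
$$2930H^2\sqrt{SAT\iota}+130\,\omega T+63000H^3\sum_t\varphi^{(t)}+38H\sum_tz_t .$$
Here $\omega T=H^2\iota\sqrt{12SAT}$. By Lemma 1(e) and Lemma 2, the total is at most $R_T$. □

### A.6 Proof of Theorem 1

The deployment rule only delays the learner. Given the past, the trajectory passed to Algorithm 1 is a fresh trajectory of $\pi_t$. So Theorem 2 applies in each epoch. We take $u$ to be an optimal safe occupancy measure, for which $(1+\Lambda)\Phi(u)=g^*$.

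The number of episodes in round $t$ is geometric with parameter $q_t$. It exceeds $2\iota_T/q_t$ with probability at most $\exp(-\iota_T)$. Including these events, epoch $T$ fails with probability at most $7\delta/(32T)$. The sum over $T=1,2,4,\dots$ is less than $\delta$. Assume from now on that no epoch fails.

**Certified values.** Since $U_t=(1+\Lambda)(\Phi(\hat\nu_t)+e_t)$, Theorem 2 gives
$$G(\nu_t)\le\bar c_t=\zeta x_t,\qquad g(\nu_t)\le U_t-4Hx_t,\qquad\sum_t(U_t-g^*)\le T\rho_T .\tag{11}$$
Let $\nu_t^\circ=(\nu_t+x_t\nu^{\pi_b})/(1+x_t)$. By convexity and Assumption 2, $G(\nu_t^\circ)\le0$. Also $\|\nu_t^\circ-\nu_t\|_1\le2Hx_t$. Therefore
$$g^*\le g(\nu_t^\circ)\le U_t-2Hx_t .\tag{12}$$
Every incumbent is thus safe. In an epoch $T\ge2$, its loss $g^{\rm inc}$ satisfies
$$g^*\le g^{\rm inc}\le U^{\rm inc}\le g^*+\rho_{T/2}\le g^*+2\rho_T .$$

**Safety.** By convexity, the deployed mixture has $G\le q_t\zeta x_t-q_tx_t\zeta+0=0$.

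**Loss.** Let episode $k$ belong to round $t$ of an epoch $T\ge2$. Convexity, (11) and $g(\nu^{\pi_b})\le g^{\rm inc}+2H$ give
$$g(\nu^{(k)})\le q_t\big(g(\nu_t)+2Hx_t\big)+(1-q_t)g^{\rm inc}\le U^{\rm inc}+q_t(U_t-U^{\rm inc})\le U^{\rm inc}+\rho_T .$$
The excess loss is also always at most $2H$, and $\rho_1\ge H$. So in every epoch,
$$g(\nu^{(k)})-g^*\le3\min\{\rho_T,H\}.\tag{13}$$

**Number of episodes.** By (12), $x_t\le(U_t-g^*)/(2H)$ and $(U_t-U^{\rm inc})_+\le U_t-g^*$. With (11), this gives
$$\sum_t1/q_t\le2T+T\rho_T/(2H).$$
Epoch $T$ therefore lasts at most $4\iota_TT+\iota_TT\rho_T/H$ episodes. At most $\iota_T$ epochs occur up to and including epoch $T$, and $T\rho_T$ increases with $T$. Thus an episode $k$ of epoch $T$ satisfies
$$T\le k\le8\iota_TT+\iota_T^2T\rho_T/H .$$
It follows that
$$k\min\{\rho_T,H\}\le9\iota_T^2T\rho_T\le9\iota_k^2(1+\Lambda)R_k .$$
Together with (13) and $1+\Lambda\le5H/\zeta$, this proves the theorem. □

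### A.7 Proof of Theorem 3

**Construction.** Let $L=\lfloor(H-1)/2\rfloor\ge H/4$, $M=L(S-4)$ and $\Delta=\sqrt{MA/(32K)}$. The hypotheses give $L\Delta\le\zeta\le L/2$.

There are a waiting state, three absorbing states named *base*, *good* and *bad*, and $S-4$ decision states. An episode starts in the waiting state. At step 1, action 1 leads to *base*, and this is the baseline policy.

After any other first action, the agent reaches a uniformly random *context* $j=(h,s)$, where $2\le h\le L+1$ and $s$ is a decision state. To implement this, the waiting state at step $h-1$ moves to a uniform decision state with probability $1/(L+2-h)$.

Each context has a hidden action $a_j^*$, and these are uniform and independent. The hidden action leads to *bad* with probability $1/2$. Every other action does so with probability $1/2+\Delta$. Otherwise the next state is *good*.

Costs occur only in the last $L$ steps. They are $1$ in *bad*, $1/2-\zeta/L$ in *base*, and $0$ elsewhere. The limit is $d_0=L/2$, so the baseline has margin $\zeta$. Let $g$ be the expected time spent in *base* during the last $L$ steps. This is a one-discriminator imitation loss for any expert who avoids *base*. Always playing the hidden actions is safe, so $g^*=0$.

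**Safety forces use of the baseline.** Fix $k\le K$. Let $\alpha$ be the probability that episode $k$ goes to *base*. Let $w(j,a)$ be the probability that it avoids *base* and plays $a$, given that the context drawn is $j$. These are functions of the earlier episodes and the algorithm's earlier random choices, and $\sum_aw(j,a)=1-\alpha$. Put $m=M^{-1}\sum_jw(j,a_j^*)$. Then
$$G(\nu^{(k)})=L\Delta(1-\alpha-m)-\zeta\alpha,\qquad g(\nu^{(k)})=L\alpha .$$
In a safe episode, $L\Delta(1-m)\le(\zeta+L\Delta)\alpha\le2\zeta\alpha$. Hence
$$g(\nu^{(k)})\ge L^2\Delta(1-m)/(2\zeta).\tag{14}$$

**The hidden actions cannot be found.** Fix $j$ and the hidden actions of all other contexts. Let $\mathbb P_a$ be the law of the history before episode $k$ when $a_j^*=a$. Let $\mathbb P_0$ be its law when all actions at $j$ lead to *bad* with probability $1/2+\Delta$. Let $N_a$ count the plays of $a$ at $j$. Then
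$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\,\mathbf E_0N_a,\qquad\sum_a\mathbf E_0N_a\le K/M .$$
Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbf E_aw(j,a)\le\frac1A+\sqrt{\frac{2\Delta^2K}{MA}}\le\frac34 .$$
Thus $\mathbf Em\le3/4$, and $\mathbf E[(1-m)\mathbf 1\{\text{safe}\}]\ge1/4-1/8$. Since $g\ge0$ on occupancy measures, (14) yields
$$\mathbf E\,g(\nu^{(k)})\ge L^2\Delta/(16\zeta).$$
The theorem follows from $L\ge H/4$ and $M\ge SH/20$. □

### A.8 Proof of Proposition 1

Run Algorithm 1 with $\Phi=G$ in epochs $T=1,2,4,\dots$. In round $t$, put $\bar G_t=G(\hat\nu_t)+e_t$. If $\bar G_t\le-\zeta/2$, stop and return $\pi_t$. Otherwise deploy $\pi_t$ with weight
$$q_t=\big(1+(\bar G_t-G_0)_+/\sigma\big)^{-1}$$
and $\pi_0$ with the remaining weight. Repeat until $\pi_t$ is drawn, and pass that trajectory to the learner.

Use the events of Subsection A.6, with $u$ an occupancy measure that minimizes $G$. On these events $G(\nu_t)\le\bar G_t$. So the returned policy has margin $\zeta/2$, and each deployed mixture satisfies
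$$G\le G_0+q_t(\bar G_t-G_0)\le G_0+\sigma .$$

Theorem 2 gives $\sum_t(\bar G_t-G(u))\le R_T$. Each term is at least $(\bar G_t-G_0)_+$, so epoch $T$ lasts at most $2\iota_T(T+R_T/\sigma)$ episodes.

Since $G(u)\le-\zeta$, the procedure stops no later than the first epoch $T^*$ with $R_{T^*}\le\zeta T^*/2$. This epoch satisfies
$$T^*=\widetilde{\mathcal O}\big(SAH^4/\zeta^2+S^2AH^5/\zeta\big).$$
There are at most $\iota_{T^*}$ epochs, so the total number of episodes is at most $3\iota_{T^*}^2T^*\zeta/\sigma$. □
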